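# On the Worst-Case Convergence Rate of Myopically Optimal Query Sets with Linear Utilities and Noiseless Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Viappiani and Boutilier showed that, for a user who answers without error, an optimal recommendation set is also a choice query of maximal myopic expected value of information (EVOI). Over a single round, exploration and exploitation therefore do not conflict. We determine how far this conclusion extends to $T$ rounds.

We assume noiseless responses, queries with at most $k$ items, and linear utilities with $d\ge2$ unknown weights, one known weight, and bounded attributes. The prior may have any density that is bounded, decays like $|w|^{-(d+2)}$ or faster, and is bounded below on some ball. This includes every log-concave density. For each such prior, we prove that the worst-case Bayesian regret of myopically optimal elicitation, over all catalogues of items, is $\Theta((kT)^{-4/(d-1)})$ once $T$ exceeds a constant multiple of $\log k$.

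The lower bound is attained on one compact catalogue for all $T$, and on finite catalogues of $O(kT)$ items. It applies to every policy whose queries have positive EVOI. On the compact catalogue, for fixed $k$, we also find the tradeoff curve. If $j\le(1/2-\varepsilon)T$ queries of zero EVOI are allowed, the least regret is $\Theta((k^jT)^{-4/(d-1)})$. The unconstrained optimum is $\Theta(k^{-2T/(d-1)})$. To reach it, a policy must be prepared to spend asymptotically half of its rounds on queries with no myopic value, and half is enough.

*Keywords:* preference elicitation, recommendation sets, value of information, Bayesian regret, lower bounds, convex approximation.

## 1. Introduction

A set of items shown to a user can serve as a recommendation, from which she takes her favourite, or as a question, whose answer improves later recommendations. Viappiani and Boutilier [12] proved that under noiseless responses the best set for the first purpose is also best for the second. Their theorem reduces query selection to a submodular problem, and the same principle underlies acquisition functions for preferential Bayesian optimization [2, 7].

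### 1.1. Myopic and Sequential Elicitation

The theorem values a query as if it were the last one, while a recommender usually asks many. The query complexity of the resulting schemes is raised as an open direction in [12, Section 6]. The closest general guarantee we know is due to Astudillo et al. [2]. For pairwise queries on a fixed finite set of items, and under conditions on the prior and likelihood, they show that Bayesian regret is $o(1/T)$. That statement is asymptotic for each instance, and gives no rate that is uniform as the catalogue grows.

Linear utilities are the natural place to look for such a rate. With only $d$ unknown weights, one might expect regret to fall geometrically, as in binary search. We show that in the worst case it falls only polynomially, and we find the exponent.

### 1.2. Our Contributions

All results assume noiseless responses, $d\ge2$, and a *regular* prior (Definition 1). Call a query *exploratory* if its EVOI is zero.

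- **A lower bound.** Every regular prior has a catalogue on which any policy with at most $j$ exploratory queries has regret $\Omega((k^{j+1}T)^{-4/(d-1)})$ (Theorem 5). The case $j=0$ covers exact and greedy optimization of recommendation sets.
- **A matching upper bound.** On every catalogue with bounded attributes, a policy that obtains a constant fraction of the maximal EVOI in each round has regret $O((kT)^{-4/(d-1)})+e^{-\Omega(T)}$ (Theorem 9). Thus the exponent is the same for all regular priors.
- **The tradeoff curve.** On the catalogue of the lower bound, for fixed $k$ and $\varepsilon>0$, the best achievable regret is as follows (Theorem 12).

| Exploratory queries allowed | Least regret after $T$ rounds |
|---|---|
| none | $\Theta(T^{-4/(d-1)})$ |
| $j\le(1/2-\varepsilon)T$ | $\Theta((k^jT)^{-4/(d-1)})$ |
| $j\ge T/2$, or no limit | $\Theta(k^{-2T/(d-1)})$ |

On this catalogue, $T$ myopically optimal queries are worth only $2\log_kT+O(1)$ planned ones. The planned queries use real items only. For $d\ge5$, Theorem 5 also shows that no $o(1/T)$ bound holds uniformly over finite catalogues in the noiseless model.

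### 1.3. Outline

Section 2 fixes the model. Sections 3 and 4 prove the lower and upper bounds, and Section 5 derives the tradeoff curve. Section 6 discusses related work and open questions, and Section 7 concludes.

## 2. Background

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, $\mathbb S$ for its boundary, and $\hat w=w/|w|$. Throughout,
$$d\ge2,\qquad k\ge2,\qquad \kappa=\frac4{d-1}.$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and the prior. They may change from line to line.

### 2.1. Utility Model and Priors

An item is a pair $x=(a_x,b_x)\in\mathbb R^d\times\mathbb R$ with $|a_x|\le1$. A *catalogue* $X$ is a nonempty compact set of items, possibly finite. Utility is
$$u(x;w)=a_x\cdot w+b_x,\qquad w\in\mathbb R^d.$$
This is the additive model with $d+1$ attributes in which one weight, such as that of price, is normalized to one. After a linear change of attributes, it also describes $d+1$ weights that sum to one.

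**Definition 1** *A prior on $w$ is* regular *if it has a density $p$ such that*

1. *$p(w)\le D(1+|w|)^{-(d+2)}$ for some constant $D$ and all $w$; and*
2. *$p$ is bounded below by a positive constant on some ball.*

Nondegenerate Gaussians, uniform distributions on convex bodies, and all other log-concave densities are regular. Regular priors have a finite mean.

### 2.2. Recommendation Sets and Choice Queries

A query is a nonempty set $S\subseteq X$ of at most $k$ items. The user answers with the item of $S$ that has the highest utility. Ties have probability zero, and we disregard answers of probability zero.

After any sequence of answers, the belief is the prior conditioned on a convex polyhedron $A$, which we call a *cell*. In the notation of [12],
$$\mathrm{EU}^*(A)=\max_{x\in X}\mathbb E[u(x;w)\mid A],\qquad \mathrm{EUS}(S;A)=\mathbb E\Big[\max_{x\in S}u(x;w)\Bigm|A\Big].$$
An item attaining $\mathrm{EU}^*(A)$ is *optimal* for $A$. If $S$ splits $A$ into cells $A_1,A_2,\dots$, then
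$$\mathrm{EVOI}(S;A)=\sum_iP(A_i\mid A)\,\mathrm{EU}^*(A_i)-\mathrm{EU}^*(A).$$
This is zero exactly when one item is optimal for all the $A_i$.

We use the following facts from [12, Proposition 20 and Theorem 25]. Their proofs apply unchanged to compact catalogues.

**Proposition 1** *For every query, $\mathrm{EVOI}(S;A)\ge\mathrm{EUS}(S;A)-\mathrm{EU}^*(A)$. The two sides have the same maximum over queries, denoted $\mathrm{EVOI}^*(A)$.*

### 2.3. Elicitation Policies

A *policy* asks at most $T$ queries adaptively and then recommends an item that is optimal for the final cell $A_T$. Its *Bayesian regret* is
$$R_T=\mathbb E\Big[\max_{x\in X}u(x;w)\Big]-\mathbb E[\mathrm{EU}^*(A_T)].$$
We treat deterministic policies. The bounds extend to randomized ones by conditioning on the random seed.

**Definition 2** *A query is* exploratory *at $A$ if its EVOI is zero. A policy has* exploration budget $j$ *if it asks at most $j$ exploratory queries along every history. For $0<\eta\le1$, a policy is* $\eta$-myopic *if in each round it asks a query with EVOI at least $\eta\,\mathrm{EVOI}^*(A)$, stopping early only if $\mathrm{EVOI}^*(A)=0$, in which case it does stop.*

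An $\eta$-myopic policy has exploration budget zero. Stopping costs it nothing. If $\mathrm{EVOI}^*(A)=0$, then no item beats the optimal item with positive probability, so the regret on $A$ is already zero.

**Observation 2** *Asking an optimal recommendation set in each round is $1$-myopic. Asking the greedy set of [12], with or without subsequent query iteration, is $1/2$-myopic.*

**Proof.** The first claim is Proposition 1. The greedy algorithm starts with an optimal item $x^*$. The function $g(S)=\mathrm{EUS}(S\cup\{x^*\};A)-\mathrm{EU}^*(A)$ is monotone and submodular, and is at least $\mathrm{EVOI}^*(A)$ on some set of size at most $k$. As in [9], each later greedy step closes at least a $1/k$ fraction of the gap to $\mathrm{EVOI}^*(A)$. After $k-1$ steps, the remaining fraction is at most $(1-1/k)^{k-1}\le1/2$. Query iteration does not decrease EUS [12, Corollary 24]. Proposition 1 converts the bound on EUS into a bound on EVOI. □

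## 3. A Lower Bound for Policies That Rarely Explore

Our catalogue consists of equally priced products and the option of buying nothing. We show that a user who keeps declining to buy can only be asked, with positive EVOI, to consider buying a few more products. A policy that does not explore must therefore work through the products a few at a time.

### 3.1. The Catalogue

Translate coordinates so that $p\ge p_0>0$ on a ball $bB$. This changes only $D$ and the constants $b_x$.

**Lemma 3** *There is an $r_0$ such that $\mathbb E[\,|w|\mid\hat w\,]\le r_0$ almost surely and $P(|w|>r_0)>0$.*

**Proof.** Given $\hat w=v$, the density of $|w|$ is proportional to
$$q_v(s)=p(sv)s^{d-1}\le D(1+s)^{-3}.\tag{1}$$
We have $p_0b^d/d\le\int q_v\le D$ and $\int s\,q_v(s)\,ds\le D$. Hence the conditional mean is bounded uniformly in $v$. This proves the lemma if $|w|$ is essentially unbounded.

Otherwise, let $\rho\ge b$ be the essential supremum of $|w|$. The conditional probability of $|w|\le b/2$ is at least $\pi_0=p_0(b/2)^d/(dD)$. So the conditional mean is at most $r_0=\rho-\pi_0b/2<\rho$. □

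Let $f$ be the density of $|w|$. Since $P(|w|>r_0)>0$, we can fix a Lebesgue point $r>r_0$ of $f$ with $f(r)>0$.

**Definition 3** *For a nonempty closed set $V\subseteq\mathbb S$, the catalogue $X(V)$ consists of a* default $x_0$ *and a* product $x_v$ *for each $v\in V$, with*
$$u(x_0;w)=0,\qquad u(x_v;w)=v\cdot w-r.$$
*We write $X^\circ=X(\mathbb S)$.*

### 3.2. Queries without Myopic Value

Call a history *quiet* if the user chose the default whenever it was offered.

**Lemma 4** *After a quiet history on $X(V)$, the default is the unique optimal item, and every query that omits it is exploratory.*

**Proof.** A query that omits $x_0$ imposes constraints $(v-v')\cdot w\ge0$. A query answered with $x_0$ imposes constraints $v\cdot w\le r$. So the cell has the form $A=\Gamma\cap K$, where $\Gamma$ is a cone with apex at the origin and $K\supseteq rB$.

For any product $x_v$,
$$\int_A(v\cdot w-r)\,p\le\int_A(|w|-r)\,p\le\int_\Gamma(|w|-r)\,p\le(r_0-r)P(\Gamma)<0.$$
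The second inequality holds because $|w|>r$ on $\Gamma\setminus K$. The third follows from Lemma 3, since membership in $\Gamma$ depends only on $\hat w$. Hence $x_0$ is uniquely optimal.

If the next query omits $x_0$, then each of its answers leaves the history quiet. So $x_0$ remains optimal after every answer, and the EVOI is zero. □

### 3.3. The Lower Bound

**Theorem 5** *Assume a regular prior and noiseless responses. For all $k\ge2$, $T\ge1$ and $j\ge0$, every policy on $X^\circ$ with exploration budget $j$ satisfies*
$$R_T\ge c\,(k^{j+1}T)^{-4/(d-1)}.$$
*The same bound holds on a finite catalogue $X(V)$ with at most $Ck^{j+1}T$ items, where $V$ does not depend on the policy.*

**Proof.** Put $N=k^{j+1}T$ and $\delta=c_1N^{-1/(d-1)}$, where $c_1\le1$ is a small constant chosen below. Let $V$ be any closed set such that every unit vector is within $\delta/2$ of $V$. We may take $V=\mathbb S$, or a finite set of size at most $CN$.

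*The quiet histories.* These form a subtree of the policy's decision tree. A node whose query contains $x_0$ has at most one quiet child. Any other node has at most $k$ children, and by Lemma 4 each path contains at most $j$ such nodes. The subtree therefore has at most $k^j$ leaves.

Let $V'$ be the set of directions of all products offered together with $x_0$ anywhere in this subtree. It has at most $k^jT(k-1)\le N$ elements. A user with $v\cdot w<r$ for all $v\in V'$ produces a quiet history, and by Lemma 4 she is recommended $x_0$.

*Users who are missed.* Let
$$I=[\,r(1+\delta^2/4),\ r(1+\delta^2/2)\,],$$
and let $M$ be the set of $w$ with $|w|\in I$ and $|\hat w-v|\ge\delta$ for all $v\in V'$. We use the identity $v\cdot\hat w=1-|v-\hat w|^2/2$. For $w\in M$ and $v\in V'$,
$$v\cdot w\le r(1+\delta^2/2)(1-\delta^2/2)<r,$$
so this user receives $x_0$. However, some $v\in V$ is within $\delta/2$ of $\hat w$, and
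$$u(x_v;w)\ge r(1+\delta^2/4)(1-\delta^2/8)-r\ge r\delta^2/16.$$
Every user in $M$ thus has regret at least $r\delta^2/16$.

*Their probability.* The interval $I$ has length $\lambda=r\delta^2/4$. Because $r$ is a Lebesgue point of $f$, we have $P(|w|\in I)\ge f(r)\lambda/2$ when $c_1$ is small enough.

The directions within $\delta$ of $V'$ have surface measure at most $CN\delta^{d-1}=Cc_1^{d-1}$. By (1), excluding them removes probability at most $CDc_1^{d-1}\lambda$. This is at most $f(r)\lambda/4$ for small $c_1$. Therefore
$$R_T\ge\frac{f(r)\lambda}4\cdot\frac{r\delta^2}{16}=\frac{f(r)r^2}{256}\,\delta^4=c\,N^{-\kappa}.\qquad\square$$

### 3.4. Illustration

**Example 1** Let $d=k=2$ and let the prior be uniform on the unit disc. The conditional mean of $|w|$ is $2/3$ in every direction, so we may take $r=3/4$.

While the user declines to buy, a myopic policy keeps comparing the default with one product. Each refusal cuts the cell along a tangent to the circle of radius $r$. After $T$ refusals, the region between the circle and the cuts still has depth of order at least $T^{-2}$ over a constant fraction of the circumference. Users in that region have total probability of order at least $T^{-2}$, and most of them lose at least that order of utility. This gives regret $\Omega(T^{-4})$.

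Comparing two products instead bisects the range of possible directions. Such a comparison has zero EVOI as long as the history is quiet. Section 5 shows that these comparisons nevertheless lead to regret $O(4^{-T})$.

## 4. A Matching Upper Bound

We now show that no catalogue is worse than $X^\circ$. The main step is to find, in any cell, $m$ items that recover one eighth of the regret, up to an error of order $m^{-\kappa}$. Allowing this constant factor is what permits the exponent $\kappa$.

We use three classical results.

- *Helly's theorem.* If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some subfamily of at most $d+1$ of them does.
- *John's theorem* [6]. Every convex body has an affine image that contains $B$ and lies in $Q=dB$.
- *Dudley's theorem* [3]. For every nonempty compact convex $K\subseteq Q$ and $0<\varepsilon\le d$, there is an intersection $P$ of at most $C\varepsilon^{-(d-1)/2}$ closed halfspaces with $K\subseteq P\subseteq K+\varepsilon B$.

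In Section 4.1, constants depend only on $d$. In the rest of Section 4, they depend only on $d$ and $D$.

### 4.1. Covering a Family of Affine Functions

For a family $\mathcal L$ of affine functions, write
$$F_{\mathcal L}(w)=\max\Big\{0,\ \sup_{\ell\in\mathcal L}\ell(w)\Big\}.$$
The *slope* of an affine function is the norm of its gradient. We begin with functions of slope one.

**Lemma 6** *Let $\mathcal G$ be a finite family of affine functions of slope one, let $G=F_{\mathcal G}$, and let $0<\tau\le1$. Then:*

1. *the set $\{w\in Q:0<G(w)<\tau\}$ has volume at most $C\tau$;*
2. *some $\mathcal G'\subseteq\mathcal G$ with at most $C\tau^{-(d-1)/2}$ members satisfies $F_{\mathcal G'}(w)\ge G(w)/4$ whenever $w\in Q$ and $G(w)\ge\tau$.*

**Proof.** (1) At almost every point where $G>0$, its gradient is a unit vector. So $|\partial_iG|\ge d^{-1/2}$ for some coordinate $i$. On a line parallel to the $i$th axis, the convex function $G$ is monotone on each of at most two intervals. Hence the part of the line where $0<G<\tau$ and $|\partial_iG|\ge d^{-1/2}$ has length at most $2\sqrt d\,\tau$. Integrate over the lines that meet $Q$, and sum over $i$.

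(2) Fix $s\in[\tau,4d)$. We first select $O(s^{-(d-1)/2})$ functions whose maximum exceeds $s/2$ on $Q\cap\{G\ge s\}$. Let $K=Q\cap\{G\le s/2\}$.

If $K$ is empty, apply Helly's theorem to the sets $Q\cap\{g\le s/2\}$, $g\in\mathcal G$. It gives at most $d+1$ functions whose maximum exceeds $s/2$ on all of $Q$.

Otherwise, take $P$ from Dudley's theorem with $\varepsilon=s/4$. Since $G$ is $1$-Lipschitz, a point with $G\ge s$ is at distance at least $s/2$ from $K$. It therefore lies outside one of the halfspaces $H$ that define $P$. For each such $H$, the convex sets $(Q\setminus H)\cap\{g\le s/2\}$ have empty intersection, because $K\subseteq H$. Helly's theorem gives at most $d+1$ functions whose maximum exceeds $s/2$ on $Q\setminus H$. Select these for every $H$.

Now make this selection for each $s=2^i\tau<4d$, $i\ge0$. The sizes form a geometric series with sum at most $C\tau^{-(d-1)/2}$. If $\tau\le G(w)<4d$, then $s\le G(w)<2s$ for one of these levels, and a selected function exceeds $s/2>G(w)/4$.

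Finally, add a member $g^\circ$ that is largest at the origin. On $Q$ it is within $2d$ of every larger member. So $g^\circ(w)\ge G(w)/2$ whenever $G(w)\ge4d$. □

**Lemma 7** *Let $A$ be a convex body. Let $\mathcal L$ be a family of affine functions, each varying by at most $\Omega$ on $A$, with $F_{\mathcal L}$ finite. For every integer $m\ge1$, some $\mathcal L'\subseteq\mathcal L$ with at most $m$ members satisfies*
$$\int_A(F_{\mathcal L}-8F_{\mathcal L'})_+\,dw\le C\,\Omega\,\mathrm{vol}(A)\,m^{-\kappa}.$$

**Proof.** The statement is invariant under affine changes of $w$ and under scaling of $\mathcal L$. By John's theorem we may assume that $B\subseteq A\subseteq Q$ and $\Omega=2$. All slopes are then at most one, and it suffices to bound the integral over $Q$ by $Cm^{-\kappa}$. By compactness, a finite subfamily approximates $F_{\mathcal L}$ on $Q$ to within $m^{-\kappa}$. So we may assume that $\mathcal L$ is finite.

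Fix $\tau\in(0,1]$ and put $\tau_i=2^{i/4}\tau$. For each $i\ge0$ with $\tau_i\le1$, let *class $i$* consist of the functions with slope in $(2^{-i-1},2^{-i}]$. Divide each of them by its slope, and let $G_i$ be the function $G$ of Lemma 6 for the resulting family. Apply that lemma with threshold $\tau_i$, and put the corresponding original functions into $\mathcal L'$.

All remaining functions have slope less than $\tau^4$. If there are any, add one that is largest at the origin. The total size is at most
$$1+\sum_iC\tau_i^{-(d-1)/2}\le C_1\tau^{-(d-1)/2}.$$

Consider $w\in Q$ with $F_{\mathcal L}(w)>0$. Suppose first that the maximum is attained in class $i$, so that $F_{\mathcal L}(w)\le2^{-i}G_i(w)$. If $G_i(w)\ge\tau_i$, then
$$F_{\mathcal L'}(w)\ge2^{-i-1}G_i(w)/4\ge F_{\mathcal L}(w)/8,$$
and the integrand vanishes. Otherwise $0<G_i(w)<\tau_i$, and the integrand is at most $2^{-i}\tau_i$. If instead the maximum is attained by one of the remaining functions, the integrand is at most $2d\tau^4$.

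By part 1 of Lemma 6, the integral is at most
$$\sum_i2^{-i}\tau_i\cdot C\tau_i+C\tau^4\le C\tau^2.$$
For $m\ge C_1$, choose $\tau=(C_1/m)^{2/(d-1)}$. For $m<C_1$, a single function that is largest at the origin gives an integrand of at most $2d$, which suffices. □

### 4.2. Covering the Regret of All Cells

Fix a cell $A$ and an item $x_A$ that is optimal for it. For $S\subseteq X$, define
$$F_{A,S}(w)=\max\Big\{0,\ \max_{x\in S}\big(u(x;w)-u(x_A;w)\big)\Big\},\qquad g_A(S)=\int_AF_{A,S}\,p.$$
Then $g_A(X)$ is the contribution of $A$ to the Bayesian regret. Also,
$$g_A(S)=P(A)\big(\mathrm{EUS}(S\cup\{x_A\};A)-\mathrm{EU}^*(A)\big).\tag{2}$$

The error in Lemma 7 is proportional to volume. This lets us sum over cells with no dependence on their number or shape.

**Lemma 8** *There is a constant $K_0$ such that the following holds. For every catalogue, every finite partition of $\mathbb R^d$ into cells, and every integer $m\ge1$, there are sets $S_A\subseteq X$ of at most $m$ items with*
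$$\sum_Ag_A(X)\le8\sum_Ag_A(S_A)+K_0m^{-\kappa}.$$

**Proof.** It suffices to bound $\sum_A\int_A(F_{A,X}-8F_{A,S_A})_+\,p$. Include in every $S_A$ an item that is best at $w=0$. This item is within $2|w|$ of the best item at $w$, so the factor $(F_{A,X}-8F_{A,S_A})_+$ is at most $2|w|$ everywhere.

Let $\mu\ge1$ be a parameter, and let $I$ be the largest integer with $2^I\le\mu^{2\kappa}$. For $0\le i\le I$, put
$$m_i=\lfloor\mu2^{-i/(2\kappa)}\rfloor\ge\tfrac12\mu2^{-i/(2\kappa)}.$$
Apply Lemma 7 with $m_i$ to each set $A\cap2^iB$ of positive volume and the functions $u(x;\cdot)-u(x_A;\cdot)$. These have slope at most two, so we may take $\Omega=4\cdot2^i$. Add all selected items to $S_A$. Each $S_A$ then has at most $1+\sum_im_i\le C_2\mu$ items.

On the annulus $2^iB\setminus2^{i-1}B$, or on $B$ when $i=0$, we have $p\le C2^{-i(d+2)}$. The volumes of the sets $A\cap2^iB$ sum to at most $C2^{id}$. The total contribution of this annulus is therefore at most
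$$C\,2^{-i(d+2)}\cdot2^i\cdot2^{id}\cdot m_i^{-\kappa}\le C\,2^{-i/2}\mu^{-\kappa}.$$
The region $|w|>2^I$ contributes at most $\int_{|w|>2^I}2|w|\,p\le C2^{-I}\le C\mu^{-\kappa}$. The sum of all contributions is at most $C\mu^{-\kappa}$.

If $m\ge C_2$, take $\mu=m/C_2$. Otherwise use only the first item, with error at most $2\,\mathbb E|w|\le C$. □

### 4.3. The Convergence Rate

**Theorem 9** *Assume noiseless responses and a prior that satisfies part 1 of Definition 1. On every catalogue, every $\eta$-myopic policy satisfies*
$$R_T\le C\Big[(\eta kT)^{-4/(d-1)}+e^{-\eta T/160}\Big]\qquad(T\ge1),$$
*where $C$ depends only on $d$ and $D$.*

**Proof.** Let $R_t$ be the regret after $t$ rounds, and let $A$ range over the cells at that time. Then $R_t=\sum_Ag_A(X)$, and $R_t-R_{t+1}$ is the expected EVOI of the next query. Enlarge $K_0$ if necessary so that $R_0\le2\,\mathbb E|w|\le2K_0$.

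Take the sets $S_A$ of Lemma 8. Split each into at most $\lceil m/(k-1)\rceil\le1+2m/k$ groups of at most $k-1$ items. Since $g_A$ is subadditive, one group has value at least $g_A(S_A)/(1+2m/k)$. Together with $x_A$, this group is a query. By (2) and Proposition 1,
$$P(A)\,\mathrm{EVOI}^*(A)\ge\frac{g_A(S_A)}{1+2m/k}.$$
Summing over cells gives, for every integer $m\ge1$,
$$R_t-R_{t+1}\ge\frac{\eta\,(R_t-K_0m^{-\kappa})}{8\,(1+2m/k)}.\tag{3}$$

We may assume $R_T>0$. Put $y_t=(2K_0/R_t)^{1/\kappa}\ge1$, and choose $m=\lceil y_t\rceil\le2y_t$. Then $K_0m^{-\kappa}\le R_t/2$, and (3) becomes
$$R_{t+1}\le R_t\Big(1-\frac{\eta}{16(1+4y_t/k)}\Big).$$
There are two kinds of round.

- If $y_t\le k$, then $R_{t+1}\le(1-\eta/80)R_t$.
- If $y_t>k$, then $R_{t+1}\le(1-\eta k/(80y_t))R_t$. The inequality $(1-z)^{-1/\kappa}\ge1+z/\kappa$ gives $y_{t+1}\ge y_t+\eta k/(80\kappa)$.

Regret never increases, and at least $T/2$ rounds are of one kind. In the first case, $R_T\le2K_0e^{-\eta T/160}$. In the second, $y_T\ge\eta kT/(160\kappa)$, so $R_T\le2K_0(160\kappa)^\kappa(\eta kT)^{-\kappa}$. □

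**Corollary 10** *Fix a regular prior and $\eta\in(0,1]$, and assume noiseless responses. For $T\ge(320\kappa/\eta)\ln k$, the worst-case regret over catalogues of any $\eta$-myopic rule is $\Theta((kT)^{-4/(d-1)})$, with constants independent of $k$ and $T$. This order is attained on $X^\circ$, and also on finite catalogues.*

**Proof.** In this range, $e^{-\eta T/160}\le k^{-\kappa}e^{-\eta T/320}=O((kT)^{-\kappa})$. Combine Theorem 9 with the case $j=0$ of Theorem 5. □

## 5. The Exploration–Exploitation Tradeoff

We return to $X^\circ$ and show that the dependence on $j$ in Theorem 5 is also tight. In this section, constants may depend on $k$.

### 5.1. Searching for the Direction

A *probe* is a query that omits the default. The following search is a variant of the ratio search used in interactive regret minimization [8].

**Lemma 11** *There is an adaptive sequence of probes on $X^\circ$ such that, after $n\ge0$ of them, $\hat w$ is known to lie within $\varphi_n=Ck^{-n/(d-1)}$ of a known unit vector.*

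**Proof.** The probe $\{x_v,x_{-v}\}$ reveals the sign of $v\cdot w$. With $d$ such probes we learn the signs of the coordinates of $w$. With $d-1$ more, we find a coordinate of largest absolute value. Suppose it is $w_1$ and that $w_1>0$; the other cases are symmetric.

The angles $\alpha_i=\arctan(w_i/w_1)$, $i\ge2$, lie in $[-\pi/4,\pi/4]$, and $\hat w$ is a Lipschitz function of them. To refine an interval known to contain $\alpha_i$, divide it into $k$ equal parts. For each midpoint $\psi$, offer the product with direction $(\cos\psi)e_1+(\sin\psi)e_i$. Its utility is
$$(w_1^2+w_i^2)^{1/2}\cos(\alpha_i-\psi)-r.$$
The user thus chooses the midpoint nearest to $\alpha_i$, which identifies the part. Cycle through $i=2,\dots,d$. The first $2d-1$ probes and any incomplete cycle are absorbed into $C$. □

### 5.2. The Tradeoff Curve

Let $R^*(T,j)$ be the infimum of $R_T$ over policies on $X^\circ$ with exploration budget $j$. The choice $j=T$ imposes no restriction.

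**Theorem 12** *Fix a regular prior, $k\ge2$ and $\varepsilon\in(0,1/2)$, and assume noiseless responses. For all $T\ge1$,*
$$R^*(T,j)=\begin{cases}\Theta\big((k^jT)^{-4/(d-1)}\big)&\text{if }0\le j\le(1/2-\varepsilon)T,\\[3pt]\Theta\big(k^{-2T/(d-1)}\big)&\text{if }j\ge T/2.\end{cases}$$
*The constants depend only on the prior, $d$, $k$ and $\varepsilon$.*

**Proof.** *Lower bounds.* The first is Theorem 5. For the second, note that any policy has at most $k^T$ possible final recommendations. Since $f(r)>0$ at the Lebesgue point $r$, there is an $h>0$ with $\pi_1=P(|w|\ge r+h)>0$.

By (1), $\hat w$ has a bounded density on $\mathbb S$. Take $\delta=ck^{-T/(d-1)}$ with $c$ small. Then $\hat w$ is within $\delta$ of the direction of a recommendable product with probability at most $\pi_1/2$.

Every other user with $|w|\ge r+h$ loses at least $h$ if she receives the default. She loses at least $r\delta^2/2$ if she receives a product. Hence $R_T\ge(\pi_1/2)\min\{h,r\delta^2/2\}$, as required.

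*The policy.* Choose integers $0\le i\le j$ and $n\ge1$ with $i+n\le T$. The policy has three phases.

1. Ask the first $i$ probes of Lemma 11.
2. Choose at most $n$ unit vectors such that every direction still allowed by Lemma 11 is within $\delta=C\varphi_i\,n^{-1/(d-1)}$ of one of them. This is the usual volume bound for covering a spherical cap. Compare the corresponding products with $x_0$ one at a time, stopping if the user prefers a product.
3. If she does, resume the search of Lemma 11 until a total of $T-n$ probes has been completed.

In phases 2 and 3, skip any query whose answer is already known almost surely. At most $T$ queries are asked.

*Only phase 1 is exploratory.* In phase 2 the history is quiet, so $\mathrm{EU}^*(A)=0$ by Lemma 4. A query $\{x_0,x_v\}$ that is not skipped has, by Proposition 1, EVOI at least $\mathbb E[(v\cdot w-r)_+\mid A]>0$.

In phase 3, the belief is supported on $\{v\cdot w>r\}$ for some unit vector $v$. Every posterior mean $\bar w$ therefore has $|\bar w|>r$, and its unique optimal item is the product with direction $\bar w/|\bar w|$. The answers to a probe correspond to convex cones with disjoint interiors. The mean of a density supported on a convex set lies in the interior of that set. So different answers give means with different directions, and hence different optimal items. A probe that is not skipped thus has positive EVOI.

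*Regret.* The optimal final recommendation does at least as well in expectation as the following rule. Recommend $x_0$ if the user accepted no product in phase 2. Otherwise recommend the product whose direction is the final estimate from Lemma 11.

A user who accepted no product satisfies $|w|(1-\delta^2/2)\le r$. If $\delta\le1$, this gives $|w|\le r(1+\delta^2)$. She then has regret at most $r\delta^2$, and has positive regret only if $r<|w|\le r(1+\delta^2)$. That shell has probability at most $C\delta^2$, so these users contribute at most $C\delta^4$. If $\delta>1$, the same bound follows from $\mathbb E|w|\le C$.

A user who accepted a product has $|w|>r$, and her regret is at most $|w|\varphi_{T-n}^2/2$. Altogether,
$$R_T\le C\Big[(k^in)^{-4/(d-1)}+k^{-2(T-n)/(d-1)}\Big].\tag{4}$$

If $j\ge T/2$, take $i=\lfloor T/2\rfloor$ and $n=1$. Both terms of (4) are $O(k^{-2T/(d-1)})$.

If $j\le(1/2-\varepsilon)T$, take $i=j$ and $n=\lceil\varepsilon T\rceil$, which satisfy $i+n\le T$. The first term has the required order. Since $2(T-n)\ge4j+2\varepsilon T-2$, the second is at most
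$$C\,k^{-4j/(d-1)}\,k^{-2\varepsilon T/(d-1)}=O\big((k^jT)^{-4/(d-1)}\big).\qquad\square$$

**Corollary 13** *Under the assumptions of Theorem 12, the following hold on $X^\circ$.*

1. *The least number of rounds in which an unrestricted policy matches the regret of $T$ myopically optimal rounds is $2\log_kT+O(1)$.*
2. *A policy whose regret after $T$ rounds is within a constant factor of the optimum asks, along some history, at least $T/2-\log_kT-O(1)$ exploratory queries.*

**Proof.** For fixed $k$, Theorems 5 and 9 give myopic regret $\Theta(T^{-4/(d-1)})$. The optimal regret after $T'$ rounds is $\Theta(k^{-2T'/(d-1)})$, and comparing the two gives part 1. For part 2, Theorem 5 requires $(k^jT)^{-4/(d-1)}=O(k^{-2T/(d-1)})$. Take logarithms. □

## 6. Future Directions, Extensions and Related Work

The EUS criterion originates with Price and Messinger [11]. Its one-step optimality for elicitation [12] has counterparts in Bayesian optimization due to Lin et al. [7] and Astudillo et al. [2]. Wu and Gardner [13] report that queries chosen by this criterion tend to collapse around the estimated maximizer. Lemma 4 describes a related attachment to the incumbent item, in a noiseless setting where even exact EVOI has it.

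It has long been known that myopic value of information can mislead. Frazier and Powell [4] study measurements that are nearly worthless singly but valuable together. Golovin, Krause and Ray [5] give finite instances, with specially designed tests, on which greedy criteria need nearly linearly many tests although logarithmically many suffice. Theorem 5 has the same spirit. What it adds is a bound for ordinary choice queries, in fixed dimension and for every regular prior, together with a matching upper bound and the dependence on the exploration budget. In the positive direction, Pallone, Frazier and Henderson [10] analyse greedy selection of choice queries when the objective is entropy rather than recommendation quality.

Dudley's theorem is a standard source of small representative sets, as in the theory of $\varepsilon$-kernels [1]. Applied directly to items with $d+1$ attributes and a bounded set of weights, it gives $m$ items with additive error $O(m^{-2/d})$. Lemma 7 obtains the larger exponent $4/(d-1)$ by applying the theorem to level sets, giving up a constant factor, and measuring the error by volume. The shell argument in Theorem 5 adapts the classical lower bound for approximating a ball by polytopes.

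Several questions remain open. We have not treated noisy responses or the minimax-regret framework. Our constants are not optimized in $d$. Theorem 12 does not give the exact order when $j$ is just below $T/2$, and Corollary 10 does not cover $T$ much smaller than $\log k$. It would also be useful to know whether a fixed amount of lookahead restores geometric convergence on every catalogue.

## 7. Conclusions

With noiseless responses, optimal recommendation sets are optimal queries for a single round, but this does not extend to sequential elicitation. For linear utilities with $d\ge2$ unknown weights and any regular prior, their worst-case regret decays with exponent exactly $4/(d-1)$. The same holds for greedy sets. On a catalogue of equally priced products and a default, no policy restricted to queries of positive EVOI has a better rate. There, each exploratory query multiplies the effective number of rounds by $k$, until exploratory queries make up about half of the interaction.
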